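\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Optimal Wasserstein recovery of\\ doubly-intractable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior of a Gibbs model with $d$ parameters contains a partition function $Z$, which is often replaced by an approximation $\wt Z$ computed from $N$ simulations of the model. Known bounds on the $1$-Wasserstein distance of the two posteriors decay like $N^{-1/2}$, with constants that can grow exponentially in the size of the system. We ask whether this rate is attainable with a constant that does not depend on the model. For log-concave priors on a convex body, it is attainable if and only if $d\le7$. Once $N$ exceeds a multiple of the squared logarithm of the system size, the optimal worst-case error over large systems has order $N^{-1/2}$ for $d\le 7$ and $N^{-3/(d-1)}$ for $d\ge8$. The upper and lower bounds agree up to constants in every dimension.
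\end{abstract}

{\bf Classification. Primary: 65C05; Secondary: 60B10, 62C20, 52A27.}

\section{Introduction}
Let $\Theta\subset\R^d$ be compact and convex with non-empty interior, and let $\mu(\dd\theta)=e^{-U(\theta)}\dd\theta$ be a prior with a continuous convex function $U\colon\Theta\to\R$. A \emph{Gibbs model of size at most $M$} consists of a finite set $G$, an observation $x_{\rm obs}\in G$ and a map $H\colon G\to\R^d$ with $|H(x)-H(x_{\rm obs})|\le M$ for all $x\in G$. It determines the probability mass functions
\[
\varrho(x\mid\theta)=\frac{\exp(-\ip{\theta}{H(x)})}{Z(\theta)},\qquad Z(\theta)=\sum_{x\in G}\exp(-\ip{\theta}{H(x)}),
\]
and, with $\Phi(\theta)=\ip{\theta}{H(x_{\rm obs})}$, the doubly-intractable posterior
\[
\pi_Z(\dd\theta)\propto\frac{\exp(-\Phi(\theta))}{Z(\theta)}\,\mu(\dd\theta).
\]
The same formula defines $\pi_{\wt Z}$ for other positive functions $\wt Z$. We write $W$ for the $1$-Wasserstein distance w.r.t.\ the Euclidean metric.

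Habeck, Rudolf and Sprungk \cite[Section~3.2]{HRS} construct $\wt Z$ by multiple importance sampling and bound $\E W(\pi_Z,\pi_{\wt Z})$ by a multiple of $N^{-1/2}$. Their constant contains a posterior moment of $\max_{x,x'}\exp\ip{\theta}{H(x)-H(x')}$, which is typically exponential in $M$. We ask whether a better use of the simulations removes the dependence on the model altogether.

\begin{example}[Few parameters, large systems]
For the Ising model with an external field on a finite lattice, $d=2$ and $M$ is proportional to the number of sites. For an exponential random graph model based on $d$ fixed subgraph counts, $M$ is polynomial in the number of vertices. Both families have phase transitions, so we make no assumption on the curvature of $\log Z$.
\end{example}

A \emph{draw at $\theta\in\Theta$} returns $H(X)$ for a fresh $X\sim\varrho(\cdot\mid\theta)$. This is the oracle model of \cite{Kol}. A \emph{recovery method with budget $N$} knows $\mu$, $\Phi$ and $M$. It makes at most $N$ draws, at adaptively and possibly randomly chosen parameters, and returns a function $\wt Z$. Define
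\[
\err(N,M):=\inf\,\sup\;\E W(\pi_Z,\pi_{\wt Z}),
\]
with the infimum over these methods and the supremum over all models of size at most $M$. Throughout, $c,C\in(0,\infty)$ denote varying constants that depend only on $d$ and $\mu$.

Our main results are Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}. For $M\geq C$ and $C(\log M)^2\le N\le M^3$ they give
\[
\err(N,M)\asymp\begin{cases}N^{-1/2}, & d\le 7,\\ N^{-3/(d-1)}, & d\ge 8.\end{cases}
\]
The upper bound does not need $N\le M^3$. It also holds with the additional factor
\[
|\pi_Z|^{(1)}:=\inf_{\theta_0\in\Theta}\int_\Theta|\theta-\theta_0|\,\pi_Z(\dd\theta),
\]
so the error is small relative to the spread of the posterior, however concentrated that is.

The exponent comes from first-order phase transitions, at which the posterior density drops abruptly along a convex surface. With $N$ draws one can probe caps of this surface of width $h=N^{-1/(d-1)}$ and height $h^2$. A total mass of order $h^2$ remains uncertain, and it has to be moved over a distance of order $h$. The resulting error $h^3$ is at most $N^{-1/2}$ exactly when $d\le7$. To attain it we need more than an accurate approximation of $Z$, see Remark~\ref{rem:tv}. We therefore correct an importance sampling estimate by an unbiased one, smoothed along the surface on a scale that depends on the distance to the surface.

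Let us relate this to earlier work. For $d=1$, estimating a ratio $Q$ of partition functions to relative error $\varepsilon$ takes $\varepsilon^{-2}\log Q$ draws in the worst case, up to a logarithmic factor \cite{Kol,HK}. Matching bounds for a wide range of parameters are proved in \cite{Guo}. Since $\log Q$ can be of order $M$, recovering $Z$ on all of $\Theta$ is far more expensive than recovering $\pi_Z$. Pre-computed approximations of $Z$ are analyzed for a fixed model in \cite{BFM,PH}, and \cite{HR} combines the Monte Carlo recovery of \cite{HRS} with adaptive Markov chains. We are not aware of a Wasserstein bound that is uniform over Gibbs models, or of a corresponding lower bound. In density estimation from iid samples it is known that Wasserstein rates can be faster than $L^1$-rates \cite{NWB}.

Several of our tools are borrowed. We use the shallow-cut ellipsoid method \cite{GLS}, the Tootsie Pop Algorithm \cite{HS,Hub}, randomized debiasing \cite{BG}, the balance heuristic \cite{VG}, Dudley's projection of a ball onto a convex body \cite{Dud}, and the entropy bound of \cite{Bro}. Estimating transport distances by heat smoothing and a negative Sobolev norm is an idea from \cite{AST}. Perturbing many caps of a ball is a standard source of lower bounds, see \cite{Dud,KS}.

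Section~\ref{sec:upper} constructs and analyzes the recovery method. Section~\ref{sec:lower} presents a family of models on which no method does better.

\section{Recovery results}\label{sec:upper}
We denote the closed unit ball by $\B$, the unit sphere by $\Sp$ and the uniform distribution on $\Sp$ by $\sigma$. The \emph{cost} of a procedure is its expected number of draws. Every call of a procedure uses fresh randomness.

Let $p_\theta$ be the probability mass function of $Y=H(x_{\rm obs})-H(X)$ for a draw at $\theta$, with probability $\Prob_\theta$ and expectation $\E_\theta$. Set $\psi=\Phi+\log Z$ and $f=\psi+U$. Both functions are convex, $\pi_Z$ has a density proportional to $e^{-f}$, and
\begin{equation}\label{eq:tilt}
p_{\theta'}(y)=p_\theta(y)\exp\big(\ip{\theta'-\theta}{y}-\psi(\theta')+\psi(\theta)\big).
\end{equation}

\subsection{Localization}
Let $K^\circ=\{f\le\min f+1\}$. The oscillation of $f$ on $\Theta$ is at most $CM$, so by convexity $K^\circ$ contains a ball of radius $c/M$. In particular, the density of $\pi_Z$ is at most $CM^d$, and
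\begin{equation}\label{eq:spread}
|\pi_Z|^{(1)}\ge c/M.
\end{equation}

\begin{lemma}\label{lem:loc}
Let $M\ge3$. With at most $C\log M\log(NM)$ draws one can find affine coordinates such that, with probability at least $1-1/(NM)$,
\[
\B\subset\operatorname{int}\Theta,\qquad f\le\min f+18d\ \text{ on }\B,\qquad K^\circ\subset C\B .
\]
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_d$ span a simplex of maximal volume in $K^\circ$. Its volume is at least $cM^{-d}$, and the barycentric coordinates of every point of $K^\circ$ lie in $[-1,1]$.

For $\theta\in\operatorname{int}\Theta$ let $w$ be the mean of $n$ draws of $Y$ at $\theta$ plus a subgradient of $U$ at $\theta$. By \eqref{eq:tilt} and the exponential Markov inequality, with probability at least $1-(d+1)e^{-n}$,
\begin{equation}\label{eq:subgrad}
f(v_i)\ge f(\theta)+\ip{w}{v_i-\theta}-1,\qquad i=0,\dots,d.
\end{equation}
Suppose that this holds whenever it is used. We maintain an ellipsoid containing all $v_i$, starting from a ball containing $\Theta$. In each round, choose coordinates in which the ellipsoid is $\B$ and inspect the $2d$ points $\theta$ on the coordinate axes with $|\theta|=1/(4d)$.

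If one of them is not in $\operatorname{int}\Theta$, separation gives a unit vector $\bar w$ with $\ip{\bar w}{v_i}\le1/(2d)$ for all $i$. If one of them has $|w|\ge8d$, then $\bar w=w/|w|$ has the same property, because \eqref{eq:subgrad} implies $\ip{w}{v_i-\theta}\le2$. The set $\{z\in\B:\ip{\bar w}{z}\le1/(2d)\}$ lies in an ellipsoid of volume at most $(1-c)\operatorname{vol}\B$, see \cite[Section~3.3]{GLS}, and we continue with that ellipsoid.

Within $C\log M$ rounds we therefore reach a round in which neither case occurs. Then \eqref{eq:subgrad} gives $f\le\min f+16d+2$ at the $2d$ points, and hence on their convex hull. Also $K^\circ\subset(d+1)\B$. A dilation by $4d^{3/2}$ yields the required coordinates. Finally, limit the number of rounds to $C\log M$, take $n=\lceil C\log(NM)\rceil$ and apply a union bound.
\end{proof}

Until the proof of Theorem~\ref{thm:upper} we assume that the localization has succeeded and use the new coordinates, transforming $Y$ linearly so that \eqref{eq:tilt} persists. Add a subgradient $w$ of $U$ at $0$ to $Y$, and move the linear function $\ip{w}{\cdot}$ from $U$ to $\psi$. After adjusting additive constants, $\psi(0)=0$ and $\min U=U(0)=18d+1$. By Lemma~\ref{lem:loc} and convexity,
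\begin{equation}\label{eq:f}
f(\theta)\ge\max\{1,c|\theta|\}\ \text{ on }\Theta,\qquad f\le36d+1\ \text{ and }\ \psi\le18d\ \text{ on }\B .
\end{equation}
Since $L(\theta):=e^{\psi(\theta)}=\E_0e^{\ip{\theta}{Y}}$, there is a number $b\ge2$, depending only on $d$, with $\E_0|Y|^2\le b^2/4$. Define the convex function
\[
F(\theta):=\psi(\theta)+b|\theta|\quad\text{on }\Theta,\qquad F:=\infty\quad\text{elsewhere},
\]
and its level sets $K_a:=\{F\le a\}$. Note that $f-F$ is known on $\Theta$. Jensen's inequality gives $F(\theta)\ge|\theta|$, so $F$ increases along rays from $0$. By \eqref{eq:f} there is a constant $T_0\ge2$ with
\begin{equation}\label{eq:T0}
F\le T_0f/2\ \text{ on }\Theta,\qquad \B\subset K_a\subset a\B\quad\text{for }a\ge T_0 .
\end{equation}
From now on $T\ge T_0$, so that constant factors can be absorbed into powers $T^C$.

\subsection{Estimation along rays}
Fix $u\in\Sp$ and put $V=\ip{u}{Y}+b$. For $r\geq0$ with $ru\in\Theta$ we have
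\begin{equation}\label{eq:ray}
p_{ru}=p_0\,e^{rV-F(ru)} .
\end{equation}
Hence $\alpha(r):=\Prob_{ru}(V\ge0)$ is non-decreasing, and $\alpha(0)\ge1/2$. The function
\[
\chi(ru):=\log\E_0[e^{rV}\mid V\ge0]=F(ru)+\log\frac{\alpha(r)}{\alpha(0)}
\]
is strictly increasing in $r$. With $V_-=\max\{-V,0\}$ it satisfies
\begin{equation}\label{eq:chi}
F\le\chi\le F+\log2,\qquad \partial_rF=\alpha\,\partial_r\chi-\E_{ru}V_- .
\end{equation}

A \emph{run from $\theta=r_0u$} is the following version of the Tootsie Pop Algorithm \cite{HS,Hub}. Given $r_i>0$, draw at $r_iu$ until $V\ge0$ and set $r_{i+1}=r_i-E/V$, where $E$ is standard exponential and $E/0=\infty$. Stop when $r_{i+1}\le0$. The \emph{points} of the run are the $r_iu$ with $i\ge1$ and $r_i>0$. For $0\le r\le r_i$,
\[
\Prob(r_{i+1}\le r\mid r_i)=\E_{r_iu}[e^{-(r_i-r)V}\mid V\ge0]=e^{\chi(ru)-\chi(r_iu)} .
\]
Thus the values of $\chi$ at the points form a Poisson process of unit rate on $(0,\chi(\theta))$. Each step has cost at most $2$. If the run is killed at each point with probability $1/T$, it survives with probability $e^{-\chi(\theta)/T}$. We call this experiment the \emph{coin at $\theta$}. Its cost is at most $2T$, however large $\chi(\theta)$ is.

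\begin{lemma}\label{lem:point}
Let $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] For $\eta,\gamma\in(0,1)$ one can estimate $\min\{F(\theta),T\}$ within $\eta$, with probability at least $1-\gamma$, at cost $T^C\eta^{-2}\log(2/\gamma)$.
\item[(ii)] Let $\zeta\colon\R\to\R$ satisfy $\|\zeta\|_{C^2}\le C$, and suppose that $F(\theta)\le T$ or $\zeta(F(\theta))=0$. Then $\zeta(F(\theta))$ has an unbiased estimator with cost and second moment at most $T^C$.
\item[(iii)] At cost $C(1+F(\theta))^2$ one can generate independent $\ell>0$ and $\wh\ell\ge0$ with
$\E(\ell/L(\theta))^{\pm2}\le C$, $\E\wh\ell=L(\theta)$ and $\E\wh\ell^{\,2}\le CL(\theta)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\theta=ru$. At cost $CT$ we can generate a vector in $\{0,1\}^3$ with mean $x=(e^{-\chi(\theta)/T},\alpha(r),\alpha(0))$, and
\[
F(\theta)=-T\log x_1-\log x_2+\log x_3=:J(x).
\]
If $F(\theta)\le T$, then $x\in[e^{-2},1]^3$.

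(i) The value $\min\{J(x),T\}$ is unchanged when each $x_i$ is replaced by $\max\{x_i,e^{-2}\}$. The resulting function is $CT$-Lipschitz, so Hoeffding's inequality applies.

(ii) Multiply $\zeta\circ J$ by a smooth cut-off that equals one on $[e^{-2},1]^3$ and vanishes when a coordinate is below $e^{-3}$. The product $\Psi$ satisfies $\|\Psi\|_{C^2}\le T^C$ and $\Psi(x)=\zeta(F(\theta))$. Following \cite{BG}, let $D_0$ be the value of $\Psi$ at one sample vector. For $k\ge1$ let
\[
D_k=\Psi\big(\tfrac{x'+x''}2\big)-\tfrac12\big(\Psi(x')+\Psi(x'')\big),
\]
where $x',x''$ are independent means of $2^{k-1}$ sample vectors. The sum $\sum_k\E D_k$ telescopes to $\Psi(x)$, and Taylor's formula gives $\E D_k^2\le T^C4^{-k}$. Choose $k$ with probability proportional to $2^{-3k/2}$ and return $D_k$ divided by that probability.

(iii) Abbreviate $\chi=\chi(\theta)$. Let $\Pi$ be the number of points of one run and $k=24(\Pi+1)$. Let $\Pi'$ be the total number of points of $k$ further runs, and set $Q=(1+1/k)^{\Pi'}$. The Poisson generating function gives
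\[
\E[Q\mid k]=e^\chi,\qquad \E[(Qe^{-\chi})^{\pm2}\mid k]\le e^{3\chi/k}.
\]
As $\Prob(\Pi\le\chi/2)\le e^{-\chi/8}$, we have $\E e^{3\chi/k}\le e^{1/4}+1$. By \eqref{eq:chi} we may take $\ell=Qe^{-br}$. For $\wh\ell$, multiply an independent copy of $\ell$ by a Bernoulli variable with mean $\alpha(0)$ and by the number of draws at $\theta$ needed to see $V\ge0$, which has mean $1/\alpha(r)$.
\end{proof}

\subsection{Multiple importance sampling}
The rough estimates just constructed suffice for the balance heuristic of \cite{VG}.

\begin{lemma}\label{lem:mis}
Let $\theta_1,\dots,\theta_k\in\Theta$ and $\bar p=\sum_jp_{\theta_j}$. At cost $C\sum_j(1+F(\theta_j))^2$ one can generate a random function $\wh L\ge0$ such that, for every $\theta\in\Theta$,
\[
\E\min\Big\{1,\Big|\frac{\wh L(\theta)}{L(\theta)}-1\Big|^2\Big\}\le C\sum_y\frac{p_\theta(y)^2}{p_\theta(y)+\bar p(y)} .
\]
\end{lemma}
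\begin{proof}
At each $\theta_j$ generate $\ell_j,\wh\ell_j$ by Lemma~\ref{lem:point}(iii) and one draw $Y_j$. Set
\[
\wh L(\theta)=\sum_j\frac{\wh\ell_j}{\ell_j}\,\frac{e^{\ip{\theta}{Y_j}}}{\sum_ie^{\ip{\theta_i}{Y_j}}/\ell_i}.
\]
With $w_j=L(\theta_j)/\ell_j$ this reads
\[
\frac{\wh L(\theta)}{L(\theta)}=\sum_j\frac{\wh\ell_j}{L(\theta_j)}\,\frac{w_j\,p_\theta(Y_j)}{\sum_iw_i\,p_{\theta_i}(Y_j)} .
\]
For a set $A$, let $X_A$ be the part of this sum with $Y_j\in A$. Given the $w_j$, its mean is $p_\theta(A)$. By Jensen's inequality its conditional variance is at most
\[
C\sum_{y\in A}p_\theta(y)^2\frac{\sum_jw_j^2p_{\theta_j}(y)}{(\sum_iw_ip_{\theta_i}(y))^2}
\le C\sum_{y\in A}\frac{p_\theta(y)^2}{\bar p(y)}\sum_{i,j}\frac{p_{\theta_i}(y)p_{\theta_j}(y)}{\bar p(y)^2}\,\frac{w_j^2}{w_i^2}.
\]
Independence gives $\E w_j^2w_i^{-2}\le C$. Since $\min\{1,|x+x'|^2\}\le2x^2+2|x'|$, the expectation in the lemma is at most $C\sum_{A}p_\theta^2/\bar p+4p_\theta(A^c)$. Choose $A=\{p_\theta\le\bar p\}$.
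\end{proof}

For random design points, the right-hand side will be controlled by a Shtarkov sum \cite{Sht}. The integrated form of the next estimate is needed to avoid a logarithm when $d=7$. Put
\[
\kappa:=\max\{3,(d-1)/2\}.
\]

\begin{lemma}\label{lem:sht}
The function $S_T(s):=\sum_y\sup_{\theta\in(1-s)K_T}p_\theta(y)$ satisfies
\[
\int_0^1s^{\kappa-1}S_T(s)\,\dd s\le T^C .
\]
\end{lemma}
\begin{proof}
For an integer $j$ such that $A_j=K_T\cap\{\psi\le j\}$ is non-empty, let $h_j(y)=\max_{\theta\in A_j}\ip{\theta}{y}$. We first show that
\begin{equation}\label{eq:dudley}
\sum_yp_0(y)\,e^{h_j(y)-j}\,(1+T|y|)^{-(d-1)/2}\le C .
\end{equation}
Let $z$ be uniform on $4T\B$ and let $z'$ be its nearest point in $A_j$. Fix $y\ne0$ and $a\in A_j$ with $\ip{a}{y}=h_j(y)$. With probability at least $c(1+T|y|)^{-(d-1)/2}$ we have
\[
z=a+\lambda y/|y|+v,\qquad \lambda\in[T,2T],\quad v\perp y,\quad |v|^2\le T^2/(1+T|y|).
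\]
In this case $\ip{z-z'}{a-z'}\le0$ gives
\[
\frac{\lambda}{|y|}\ip{y}{a-z'}\le|v|\,|a-z'|-|a-z'|^2\le\frac{|v|^2}4,
\]
so $\ip{z'}{y}\ge h_j(y)-1/4$. Taking expectations in $\sum_yp_0(y)e^{\ip{z'}{y}}\le e^j$ proves \eqref{eq:dudley}.

On $K_T$ we have $-bT\le\psi\le T$. Put $T_1=(b+1)T$. If $\theta\in(1-s)K_T$, then $\theta+s\B\subset K_T$, and by convexity $\theta+(s/T_1)\B\subset A_j$ for $j=\lceil\psi(\theta)\rceil+1$. Therefore
\[
p_\theta(y)\le p_0(y)\,e^{h_j(y)-j+2}\,e^{-s|y|/T_1}.
\]
Only $CT$ values of $j$ occur, and $\int_0^1s^{\kappa-1}e^{-s|y|/T_1}\dd s\le T^C(1+T|y|)^{-\kappa}$. Summing over $j$ and $y$ and using \eqref{eq:dudley} finishes the proof.
\end{proof}

\subsection{Level sets}
The gauge of a convex body $K\supset\B$ is the $1$-Lipschitz function $g(u)=\inf\{x>0:u/x\in K\}$ on $\Sp$. Let $g_a$ be the gauge of $K_a$, and let $\mathcal G$ be the set of gauges of convex bodies between $\B$ and $2T\B$.

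For $d\ge2$, the convex bodies in $\B$ have an $s$-net in the Hausdorff metric of cardinality at most $\exp(Cs^{-(d-1)/2})$, see \cite{Bro}. A gauge is the support function of the polar body. Hence, for $0<s\le1$, the set $\mathcal G$ has an $s$-net in the supremum norm of cardinality at most $\exp(Cs^{-\kappa})$. For $d=1$ this conclusion is obvious.

\begin{lemma}\label{lem:level}
For $\delta\in(0,1]$ one can find, at cost $T^C\delta^{-\kappa}$, a random $\wh g\in\mathcal G$ with
\[
\E\int_\Sp\dist\big(\wh g(u),[g_{2T}(u),g_T(u)]\big)^2\,\sigma(\dd u)\le C\delta^2 .
\]
\end{lemma}
\begin{proof}
For $I=[a,a']\subset[T,T+1]$ write $J_I(u)=[g_{a'}(u),g_a(u)]$. We define recursively a procedure $\mathcal A(I,\delta)$ whose output $\wh g\in\mathcal G$ satisfies
\[
\E\int\dist(\wh g,J_I)^2\dd\sigma\le C_*\delta^2 .
\]
The constants $C_*\ge1$ and $A\ge6$ are fixed at the end. For $\delta\ge1$ any element of $\mathcal G$ will do. For $\delta<1$ let $I_1$ and $I_2$ be the lower and upper half of $I$, let $I_i'$ be the middle third of $I_i$, and let $\wh g_i$ be the output of $\mathcal A(I_i',A\delta)$. Choose $n=\lceil\delta^{-\kappa}\rceil$ independent uniform directions, with empirical measure $\sigma_n$.

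\emph{Search.} Fix one of these directions $u$ and $i\in\{1,2\}$. Write $I_i'=[a_-,a_+]$ and $\eta=|I|/18$. A test at $x\in\R$ answers $+1$ if $x\le0$ or $u/x\notin\Theta$. Otherwise it estimates $\min\{F(u/x),2T\}$ with tolerance $\eta$. It answers $+1$ if the estimate exceeds $a_++\eta$, $-1$ if the estimate is below $a_--\eta$, and $0$ in the remaining case. When the tolerance is met,
\[
\text{answer}=+1\ \Rightarrow\ x\le\min J_{I_i'}(u),\qquad
\text{answer}\ne+1\ \Rightarrow\ x\ge\min J_{I_i}(u),
\]
and the symmetric statements hold for $-1$.

Test first at $\wh g_i(u)$ and stop if the answer is $0$. Otherwise move in steps of length $\delta$ in the direction of this answer, testing after each step, until the answer changes. Let $\tau$ be the number of steps and $x_i(u)$ the final position. Test number $k=0,1,\dots$ is run with failure probability $A^{-3}2^{-k}$.

Put $\Delta=\dist(\wh g_i(u),J_{I_i'}(u))$ and $k_0=\lfloor\Delta/\delta\rfloor+1$. For $k\ge k_0$ only a failed test can repeat the first answer, so $\Prob(\tau>k)\le2^{-k}$. If no test fails, then $\Delta_i:=\dist(x_i(u),J_{I_i}(u))\le\delta$. In any case $\Delta_i\le2\Delta+\delta+(\tau-k_0)_+\delta$. Since $\E\Delta^2\le C_*A^2\delta^2$, we get
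\begin{equation}\label{eq:search}
\E\Delta_i^2\le C\delta^2+CA^{-3}\,\E\Delta^2\le C(1+C_*/A)\,\delta^2,
\end{equation}
with $C$ independent of $A$ and $C_*$. By Lemma~\ref{lem:point}(i) the search has cost at most $T^C|I|^{-2}C_*A^2\log A$.

\emph{Fit.} Let $\wh g\in\mathcal G$ minimize $\int\big((g-x_1)_+^2+(x_2-g)_+^2\big)\dd\sigma_n$. The gauge belonging to the midpoint of $I$ shows that the minimum is at most $\int(\Delta_1^2+\Delta_2^2)\dd\sigma_n$. With $\Delta_g:=\dist(g,J_I)$ it follows that
\begin{equation}\label{eq:fit}
\int\Delta_{\wh g}^2\,\dd\sigma_n\le4\int(\Delta_1^2+\Delta_2^2)\,\dd\sigma_n .
\end{equation}
Every Borel set $E\subset\Sp$ satisfies $\E\exp(n\sigma(E)/2-n\sigma_n(E))\le1$. Hence the maximum $X_s$ of $(\sigma-2\sigma_n)(\Delta_g>2s)$ over an $s$-net of $\mathcal G$ satisfies $\E X_s\le Cs^{-\kappa}/n$. Approximating $\wh g$ by an element of the net gives $\sigma(\Delta_{\wh g}>3s)\le2\sigma_n(\Delta_{\wh g}>s)+X_s$, and so
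\[
\int\Delta_{\wh g}^2\,\dd\sigma\le9\delta^2+18\int\Delta_{\wh g}^2\,\dd\sigma_n+18\int_\delta^1sX_s\,\dd s .
\]
By \eqref{eq:search}, \eqref{eq:fit} and $\kappa>2$, the expectation is at most $C_1(1+C_*/A)\delta^2$, with $C_1\ge1$ independent of $A$ and $C_*$. The choice $C_*=2C_1$ and $A=\max\{C_*,6\}$ closes the induction.

At depth $j$ of $\mathcal A([T,T+1],\delta)$ there are $2^j$ calls, with intervals of length $6^{-j}$. The total cost is thus at most $T^C\sum_j72^j(A^j\delta)^{-\kappa}\le T^C\delta^{-\kappa}$.
\end{proof}

\subsection{Wasserstein distance}
Let $P_\tau(u,\cdot)$ be the heat kernel of the Laplace--Beltrami operator on $\Sp$. Let $(y_i)$ be an orthonormal basis of $L^2(\sigma)$ of spherical harmonics, with eigenvalues $-\lambda_i$. For $d=1$ all $\lambda_i$ are zero and $P_\tau$ is the identity. For a signed measure $\xi$ on $\Sp$ define the Hilbert norm
\[
\|\xi\|_*^2:=\sum_i(1+\lambda_i)^{-1}\xi(y_i)^2 .
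\]
Rotation invariance and $\#\{i:\lambda_i\le\lambda\}\le C(1+\lambda)^\kappa$ give
\begin{equation}\label{eq:heat}
\|P_\tau(u,\cdot)\|_*^2=\sum_i\frac{e^{-2\lambda_i\tau}}{1+\lambda_i}\le C(1+\tau^{1-\kappa}).
\end{equation}
Moreover, $\int|u-u'|^2P_\tau(u,\dd u')=2(1-e^{-(d-1)\tau})\le C\tau$.

Fix a smooth function $\beta$ supported in $[-1,1]$ with $\sum_{t\in\mathbb Z}e^{-t}\beta(z-t)=e^{-z}$ for all $z\in\R$. It is obtained by multiplying a partition of unity by $e^{-z}$. Set $q_t=\beta(f-t)$ on $\Theta$ and $q_t=0$ elsewhere, so that $e^{-f}=\sum_{t\ge1}e^{-t}q_t$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $\phi$ on $\R^d$ with $|\phi(0)|\le1$.

\begin{proposition}\label{prop:main}
Let $t\ge1$, $T=T_0t$ and $\delta>0$. At cost $T^C\delta^{-\kappa}$ one can generate a random functional $I_t$ with
\[
\E\sup_{\phi\in\mathcal F}\Big|I_t(\phi)-\int\phi\,q_t\,\dd\theta\Big|\le T^C\delta^{3/2}.
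\]
\end{proposition}
\begin{proof}
Write $q=q_t$ and $\dot q=\beta'(f-t)$. By \eqref{eq:T0} both vanish outside $K_T$. For $\delta>1$ take $I_t=0$. Now let $\delta\le1$ and $n=\lceil\delta^{-\kappa}\rceil$.

\emph{Step 1: Coordinates.} Take $\wh g$ from Lemma~\ref{lem:level}, and let $\Delta(u)\le1$ be the distance appearing there. For $s\le1$ and $u\in\Sp$ put
\[
\theta(s,u)=(1-s)^{1/d}\,u/\wh g(u),\qquad \varepsilon(u)=\delta+4d(2T)^d\Delta(u).
\]
Then $\dd\theta=v(u)\,\dd s\,\sigma(\dd u)$ with $v=\operatorname{vol}(\B)\,\wh g^{-d}\le T^C$, and
\begin{equation}\label{eq:eps}
\E\int\varepsilon^2\,\dd\sigma\le T^C\delta^2 .
\end{equation}
From $g_{2T}/\wh g\le1+2T\Delta$ and $\wh g/g_T\le1+T\Delta$ we obtain
\begin{equation}\label{eq:inout}
\begin{aligned}
\theta(s,u)&\in\big(1-\tfrac{s}{2d}\big)K_{2T}&&\text{if }\varepsilon(u)-\delta\le s\le1,\\
\theta(s,u)&\notin K_T&&\text{if }s<-\min\{\varepsilon(u),T^d\}.
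\end{aligned}
\end{equation}

The \emph{walk} in direction $u$ visits $s=\min\{i\delta,1\}$ for $i=0,1,\dots$. It tosses the coin at $\theta(s,u)$ whenever this point is in $\Theta$, and stops at the first success. Denote the final values by $s^*$ and $\theta^*=r^*u$. A toss succeeds surely at $s=1$, and with probability at least $e^{-3}$ in $K_{2T}$. Also $e^{-\chi/T}(1+\chi)^3\le CT^3$ at every toss. Hence, given $\wh g$ and $u$,
\begin{equation}\label{eq:walk}
\Prob(s^*\le\varepsilon)\ge e^{-3},\qquad \E(s^*)^2\le C\varepsilon^2,\qquad \E(1+\chi(\theta^*))^3\le CT^3\varepsilon/\delta,
\end{equation}
and the walk has cost at most $CT\varepsilon/\delta$.

\emph{Step 2: A pilot estimate.} Choose independent uniform directions $u_1,\dots,u_n$ and perform the walk in each. Let $\mathcal D_j$ consist of $0$, the final point $\theta_j^*$ and the points of a fresh run from $\theta_j^*$. Apply Lemma~\ref{lem:mis} to all these points, counted with multiplicity. By \eqref{eq:eps} and \eqref{eq:walk} the cost is at most $T^Cn$. Set $\wt q=\beta(\log\wh L+U-t)$ on $\Theta\cap\{s\ge0\}$, with $\beta(-\infty)=0$, and $\wt q=0$ elsewhere. On $\Theta\cap\{s\ge0\}$ we have $|\wt q-q|\le C\min\{1,|\wh L/L-1|\}$.

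Fix $\wh g$ and $s\in(0,1]$, and add an independent copy $(u_0,\mathcal D_0)$. Call $j$ \emph{good} if
\[
s>\varepsilon(u_j)\qquad\text{and}\qquad p_{\theta(s,u_j)}\le6\sum_{\theta'\in\mathcal D_j}p_{\theta'} .
\]
Given $u_j$ with $s>\varepsilon(u_j)$, the index $j$ is good with probability at least $c$. Indeed, by \eqref{eq:walk} and the Poisson property, with probability at least $e^{-3}(1-e^{-1})$ the set $\mathcal D_j$ contains a point $\theta'$ at or beyond $\theta=\theta(s,u_j)$ with $\chi(\theta')\le\chi(\theta)+1$. Then \eqref{eq:ray} and \eqref{eq:chi} give $p_\theta\le2e\,p_{\theta'}$ on $\{V\ge0\}$ and $p_\theta\le p_0$ on $\{V<0\}$.

Put $m_j=p_{\theta(s,u_j)}$ for good $j$ and $m_j=0$ otherwise. The $m_j$ are iid, so $\E[m_0(y)/\sum_{j=0}^nm_j(y)]\le1/n$, where $0/0=0$. Lemma~\ref{lem:mis} and \eqref{eq:inout} therefore yield
\[
\E\int_{\{\varepsilon<s\}}|\wt q-q|^2(\theta(s,u))\,\sigma(\dd u)
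\le C\,\E\sum_y\frac{m_0(y)^2}{\sum_{j=0}^nm_j(y)}\le\frac Cn\,S_{2T}\Big(\frac s{2d}\Big).
\]
Since $s^2\le\delta^{3-\kappa}s^{\kappa-1}$ for $s\ge\delta$, Lemma~\ref{lem:sht} implies
\begin{equation}\label{eq:pilot}
\E\iint_{\{\varepsilon<s\le1\}}s^2\,|\wt q-q|^2\,\dd s\,\dd\sigma\le T^C\delta^3 .
\end{equation}

\emph{Step 3: Smoothing.} Let $s_k=2^k\delta$ for $k\ge0$. Define signed measures of total mass one on $\Sp$ by
\[
\Lambda(s,u)=\begin{cases}P_{(\delta-s)^2/\delta}(u,\cdot), & s<0,\\ P_\delta(u,\cdot), & 0\le s<\delta,\\ 2P_{s_{k+1}}(u,\cdot)-P_{s_k}(u,\cdot), & s_k\le s<s_{k+1}.\end{cases}
\]
The coefficients are chosen so that $\Gamma(s,u):=\int_0^s\Lambda(s',u)\dd s'$ telescopes. For $s\ge0$ it interpolates linearly between the values $\Gamma(0,u)=0$ and $\Gamma(s_k,u)=s_kP_{s_k}(u,\cdot)$. With $B=\delta^{(3-\kappa)/2}\ge1$, estimate \eqref{eq:heat} gives for $0\le s\le1$
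\begin{equation}\label{eq:Gamma}
\|\Gamma(s,u)\|_*\le CB,\qquad \int_{-T^d}^{s}\|\Lambda(s',u)\|_*\,\dd s'\le T^CB\,(1+s/\delta).
\end{equation}

For $\phi\in\mathcal F$ let $h(u)=\phi(\theta(0,u))$, with coefficients $h_i$ in the basis $(y_i)$. The supremum norm and the Lipschitz constant of $h$ are at most $T^C$. Hence $\sum_i(1+\lambda_i)h_i^2\le T^C$ and $|h-P_\tau h|\le T^C\sqrt\tau$. Also $|\phi(\theta(s,u))-h(u)|\le2T|s|$. The remainder $R(s,u):=\phi(\theta(s,u))-\Lambda(s,u)(h)$ thus satisfies
\begin{equation}\label{eq:R}
|R(s,u)|\le T^C\,\frac{\delta+|s|}{\sqrt\delta},\qquad \int_\delta^1\!\int_\Sp\frac{R(s,u)^2}{s^2}\,\sigma(\dd u)\,\dd s\le T^C .
\end{equation}
For the second bound we used
\[
\sum_k\frac{\|h-P_{s_k}h\|_{L^2(\sigma)}^2}{s_k}=\sum_ih_i^2\sum_k\frac{(1-e^{-\lambda_is_k})^2}{s_k}\le C\sum_i\lambda_ih_i^2 .
\]

\emph{Step 4: An unbiased correction.} We estimate the signed measure $\xi=\int\Lambda\,q\,\dd\theta$. Choose a uniform direction $u$ and perform the walk. Along this ray, integration by parts on $[s^*,1]$ gives
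\begin{equation}\label{eq:parts}
\int_{-\infty}^1\!\Lambda q\,\dd s=\int_{-T^d}^{s^*}\!\Lambda q\,\dd s+\Gamma(1,u)q(0)-\Gamma(s^*,u)q(\theta^*)+\int_0^{r^*}\!\Gamma\,\dot q\;\dd f(ru).
\end{equation}
Where $\dot q\ne0$ we have $U=f-F+br\le(b+1)T$. By \eqref{eq:chi} we may therefore substitute
\[
\dd f=\alpha\,\dd\chi-(b+\E_{ru}V_-)\,\dd r+\dd\min\{U,(b+2)T\}
\]
in the last integral. We replace the four resulting integrals by unbiased random sums.
\begin{itemize}
\item For the first integral on the right of \eqref{eq:parts}, sample one $s$ with density proportional to $\|\Lambda(s,u)\|_*$ and attach the importance weight.
\item For $\alpha\,\dd\chi$, take the $\Pi$ points of a fresh run from $\theta^*$ and keep each point if a fresh draw there has $V\ge0$. The kept points have intensity $\alpha\,\dd\chi$.
\item For $(b+\E_{ru}V_-)\dd r$, take a uniform $r\in[0,r^*]$ and one draw at $ru$, with weight $r^*(b+V_-)$. Here $r^*\le2T$, and $\E_{ru}V_-^2\le\E_0V_-^2\le C$ by \eqref{eq:ray}.
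\item The last measure is known, non-negative and of mass at most $CT$. Sample one point from its normalization and use the mass as weight.
\end{itemize}
This produces at most $\Pi+5$ terms, each a known signed measure times a value of $q$ or $\dot q$. By \eqref{eq:Gamma} the norms of these measures add up to at most $T^CB(1+s^*/\delta+\Pi+V_-)$.

Values outside $\Theta$ are zero. Since $f-F$ is known, Lemma~\ref{lem:point}(ii) provides unbiased estimates of all other values. Insert them, multiply by $v(u)$ and call the result $\Xi$. Then $\E[\Xi\mid\wh g]=\xi$. By Minkowski's inequality, \eqref{eq:walk} and \eqref{eq:eps} we have $\E\|\Xi\|_*^2\le T^CB^2$, and the cost is at most $T^C$. The mean $\wh\xi$ of $n$ copies of $\Xi$, independent given $\wh g$, therefore satisfies
\begin{equation}\label{eq:noise}
\E\|\wh\xi-\xi\|_*^2\le T^CB^2/n\le T^C\delta^3 .
\end{equation}

\emph{Step 5: Combination.} Define $I_t(\phi)=\int R\,\wt q\,\dd\theta+\wh\xi(h)$. Then
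\[
I_t(\phi)-\int\phi\,q\,\dd\theta=\int R\,(\wt q-q)\,\dd\theta+(\wh\xi-\xi)(h).
\]
The last term is at most $T^C\|\wh\xi-\xi\|_*$ in absolute value. We split the integral into three regions. On $\{s<-\varepsilon\}$ both $q$ and $\wt q$ vanish. On $\{|s|\le\varepsilon\}$ we use $|\wt q-q|\le C$ and the first bound in \eqref{eq:R}. On $\{s>\varepsilon\}$ we use the Cauchy--Schwarz inequality and the second bound. Uniformly in $\phi\in\mathcal F$, the integral is thus bounded by
\[
\frac{T^C}{\sqrt\delta}\int\varepsilon^2\dd\sigma+T^C\Big(\iint_{\{\varepsilon<s\le1\}}s^2|\wt q-q|^2\,\dd s\,\dd\sigma\Big)^{1/2}.
\]
The assertion follows from \eqref{eq:eps}, \eqref{eq:pilot} and \eqref{eq:noise}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $M\ge3$ and $N\ge C(\log M)^2$. There is a recovery method with budget $N$ such that, for every Gibbs model of size at most $M$,
\[
\E W(\pi_Z,\pi_{\wt Z})\le C\,|\pi_Z|^{(1)}\,N^{-3/\max\{6,\,d-1\}} .
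\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:loc} uses at most $N/2$ draws. Suppose first that it succeeds, and work in the new coordinates.

For $\delta\in(0,1]$ apply Proposition~\ref{prop:main} at level $t$ with accuracy parameter $e^{t/3}\delta$, and set $I=\sum_{t\ge1}e^{-t}I_t$. Only finitely many terms are non-zero. The cost is at most $C\delta^{-\kappa}$, and
\[
\E\sup_{\phi\in\mathcal F}\Big|I(\phi)-\int_\Theta\phi\,e^{-f}\dd\theta\Big|\le\delta^{3/2}\sum_{t\ge1}(T_0t)^Ce^{-t/2}\le C\delta^{3/2}.
\]
Let $\mathcal Q$ be the set of measurable $q$ on $\Theta$ with $0<q(\theta)\le e^{-c|\theta|}$ and $q\ge e^{-36d-1}$ on $\B$, where $c$ is as in \eqref{eq:f}. Then $e^{-f}\in\mathcal Q$. From a countable $L^1$-dense subset of $\mathcal Q$ choose $q$ minimizing $\sup_{\phi\in\mathcal F}|I(\phi)-\int\phi\,q\,\dd\theta|$ up to $\delta^{3/2}$. Choose $\wt Z$ such that $\pi_{\wt Z}$ has a density proportional to $q$.

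All elements of $\mathcal Q$ have mass at least $c$ and first moment at most $C$, and $1\in\mathcal F$. The Kantorovich--Rubinstein duality therefore gives
\[
\E W(\pi_Z,\pi_{\wt Z})\le C\,\E\sup_{\phi\in\mathcal F}\Big|\int_\Theta\phi\,(q-e^{-f})\,\dd\theta\Big|\le C\delta^{3/2}.
\]

It remains to enforce the budget. Make independent attempts $i=1,2,\dots$ with $\delta^{-\kappa}=c2^{-i}N$, as long as $\delta\le1$. Abort attempt $i$ if it needs more than $2^{-i-1}N$ draws. For small $c$ this has probability at most $1/2$. Return the result of the first completed attempt. If there is none, use any $q\in\mathcal Q$, which has error at most $C$. Since $3/(2\kappa)\le1/2$, the expected error is at most
\[
C\sum_{i\ge1}2^{-i}\,(2^i/N)^{3/(2\kappa)}+C/N\le CN^{-3/(2\kappa)} .
\]

In the new coordinates the density of $\pi_Z$ is at least $c$ on $\B$. Hence the affine map back to the original coordinates has Lipschitz constant at most $C|\pi_Z|^{(1)}$, which gives the asserted bound on the event of success.

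If the localization returns no coordinates, we output the prior. Whether or not a failure is noticed, the budget is respected and the error is at most $\operatorname{diam}\Theta$. Failure thus contributes at most $C/(NM)\le C|\pi_Z|^{(1)}/N$, by \eqref{eq:spread}.
\end{proof}

\begin{remark}
Some logarithmic condition on $N$ is necessary. For $d=1$ consider models with $e^{\psi(\theta)}\propto1+2\cosh(M(\theta-\tau))$, where $\tau$ ranges over an interval inside $\Theta$. The posterior is within $C/M$ of the point mass at $\tau$. For fixed internal randomness a method has at most $3^N$ outputs, so its worst-case error is at least $c3^{-N}-C/M$. The bound of Theorem~\ref{thm:upper} therefore requires $3^N\ge cM$.
\end{remark}

\section{Optimality -- a phase transition along a sphere}\label{sec:lower}
We now consider models in which one phase dominates inside a ball and many competing phases take over at its boundary.

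\begin{theorem}\label{thm:lower}
Let $N,M\ge C$. Then $\err(N,M)\ge cN^{-1/2}$. For $d\ge8$,
\[
\err(N,M)\ge c\min\big\{N^{-3/(d-1)},\;M^{(d-7)/4}N^{-1/2}\big\}.
\]
\end{theorem}
\begin{proof}
A translation and a dilation change $M$ and $W$ by constant factors, so we may assume $\B\subset\Theta$. Let $m_0\le m\le cM$, where $m_0\ge64$ is a large constant, and put $h=m^{-1/2}$. Let $\mathcal V$ be a maximal $h$-separated subset of $\Sp$, so that $|\mathcal V|\asymp h^{1-d}$. Assume $|\mathcal V|\le2N$ and set $\eta=(|\mathcal V|/(2N))^{1/2}$. For $\omega\in\{0,1\}^{\mathcal V}$ consider the model with $Y\in\{0\}\cup m\mathcal V$ and
\[
e^{\psi(\theta)}\propto L_\omega(\theta):=1+\sum_{v\in\mathcal V}(1+\eta\omega_v)\,e^{m(\ip{\theta}{v}-1)} .
\]
Real multiplicities are harmless here. Rational ones are realized by finite sets $G$ after scaling, and both the posterior and the law of $N$ adaptive draws depend continuously, in total variation, on positive multiplicities.

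For $\theta\in\Sp$ the exponents equal $-m|\theta-v|^2/2$. Separation gives $L_\omega\le C$ on $\Sp$, and convexity extends this to $\B$. Since also $L_\omega\ge1$, the density of the posterior $\pi_\omega$ lies between $c/L_\omega$ and $C/L_\omega$.

The functions $\phi_v(\theta)=(h/2-|\theta-v|)_+$ are positive on disjoint balls, so every sum $\sum_v\pm\phi_v$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:bumps}
W(\pi_\omega,\pi_{\wt Z})\ge\sum_{v\in\mathcal V}|\pi_\omega(\phi_v)-\pi_{\wt Z}(\phi_v)| .
\end{equation}

Fix $v$ and $\omega$ with $\omega_v=0$, and let $\omega'$ differ from $\omega$ only at $v$. Let $p=p(\theta)$ be the probability of $Y=mv$ in model $\omega$, and put $x=\eta p/(1+\eta p)$. Since $L_{\omega'}=(1+\eta p)L_\omega$,
\[
\pi_\omega(\phi_v)-\pi_{\omega'}(\phi_v)=\frac{\pi_\omega(\phi_vx)-\pi_\omega(\phi_v)\,\pi_\omega(x)}{1-\pi_\omega(x)} .
\]
The set $\{ru:1-h^2\le r\le1,\ u\in\Sp,\ |u-v|\le h/8\}$ has volume at least $ch^{d+1}$, and on it $\phi_v\ge h/4$ and $p\ge c$. Thus $\pi_\omega(\phi_vx)\ge c\eta h^{d+2}$. On the other hand $\pi_\omega(\phi_v)\le Ch^{d+1}$, and with $z=m(\ip{\theta}{v}-1)$,
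\[
\pi_\omega(x)\le C\eta\int_\Theta\frac{e^z}{(1+e^z)^2}\,\dd\theta\le C\eta h^2 .
\]
For large $m_0$ we conclude that
\begin{equation}\label{eq:sep}
\pi_\omega(\phi_v)-\pi_{\omega'}(\phi_v)\ge c\eta h^{d+2}.
\end{equation}

The Kullback--Leibler divergence of one draw at $\theta$ under $\omega$ from one under $\omega'$ is
\[
\log(1+\eta p)-p\log(1+\eta)\le\eta^2p/2 .
\]
Let $Q_\omega$ be the law of the entire execution of a given method in model $\omega$, and let $N_v$ be the number of draws equal to $mv$. By the chain rule, the divergence of $Q_\omega$ from $Q_{\omega'}$ is at most $\eta^2\E_\omega N_v/2$. As $\sum_vN_v\le N$, its average over all pairs $(v,\omega)$ with $\omega_v=0$ is at most $\eta^2N/|\mathcal V|=1/2$. By the inequalities of Pinsker and Jensen, the average of $\int\min\{\dd Q_\omega,\dd Q_{\omega'}\}$ is at least $1/2$.

We finish as in Assouad's lemma \cite[Section~2.7]{Tsy}. By \eqref{eq:sep} and the triangle inequality,
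\[
\E_\omega|\pi_\omega(\phi_v)-\pi_{\wt Z}(\phi_v)|+\E_{\omega'}|\pi_{\omega'}(\phi_v)-\pi_{\wt Z}(\phi_v)|\ge c\eta h^{d+2}\int\min\{\dd Q_\omega,\dd Q_{\omega'}\}.
\]
Averaging \eqref{eq:bumps} over $\omega$ now gives
\[
\err(N,M)\ge c\,|\mathcal V|\,\eta\,h^{d+2}\ge c\,m^{(d-7)/4}N^{-1/2}.
\]
Take $m=m_0$ for the first assertion and $m=c\min\{M,N^{2/(d-1)}\}$ for the second.
\end{proof}

\begin{remark}\label{rem:tv}
The test functions $\sum_v\pm\phi_v$ are bounded by $h/2$, so the same proof gives a lower bound in total variation that is larger by the factor $1/h$. For $d\ge6$ and $M\ge N^{2/(d-1)}$, every method therefore has a worst-case total variation error of at least $cN^{-2/(d-1)}$. By \cite[Theorem~2.1]{HRS} the total variation distance is at most $2\|Z/\wt Z-1\|_{L^1(\pi_Z)}$. Consequently, for $d\ge6$ no stability estimate that is linear in an $L^p(\pi_Z)$-norm of $Z/\wt Z-1$ can yield Theorem~\ref{thm:upper}, whichever $\wt Z$ is used. For $d=6$ and $d=7$ the Monte Carlo rate holds uniformly in the Wasserstein distance although it fails in total variation.
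\end{remark}

\section{Conclusion}
We determined the optimal rate at which the posterior of an arbitrary Gibbs model can be recovered from simulations in the Wasserstein distance. With at most seven parameters, the Monte Carlo rate holds with a constant that does not depend on the model, and the size of the system enters only through a polylogarithmic number of initial draws. From eight parameters on, the constant in front of $N^{-1/2}$ must grow at least like $M^{(d-7)/4}$, and the best uniform rate is $N^{-3/(d-1)}$.

Several questions remain open. We counted only draws, not arithmetic operations, and our constants grow rapidly with $d$. The lower bound concerns methods that access the model through draws of $H$, so structural knowledge of a particular model may permit faster rates. Finally, for $d\ge8$ and $N\gg M^{(d-1)/2}$ we have not shown that the term $M^{(d-7)/4}N^{-1/2}$ of Theorem~\ref{thm:lower} is attained.

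\end{document}
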